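# Estimating Discrepancy for GANs and Ensembles Using One Tail Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlam, Cortes, Mohri and Zhang (2019) train generative adversarial networks (GANs), and ensembles of them, by minimizing an empirical discrepancy. Their main guarantee is that this quantity is close to the true discrepancy. We give a short proof that covers a single generator and all mixtures at once, with McDiarmid's inequality as its only outside ingredient. It yields their estimation theorem in full, with smaller constants, and their ensemble bound for Lipschitz losses exactly as stated. Their ensemble bound for general losses is false as stated. We prove it with the coefficient 2 of the complexity term replaced by 4, and show that 4 is optimal, even for the squared loss.

## 1 Introduction

A GAN is fitted by making a divergence between generated and real data small. Only samples are available, so the divergence has to be estimated. Adlam et al. [2019] choose the *discrepancy* of Mansour et al. [2009], which depends on a hypothesis set and a loss function. They use it to train one generator (DGAN) and to weight several pre-trained ones (EDGAN). Both algorithms rest on a finite-sample guarantee in terms of empirical Rademacher complexity. This is their Theorem 3, extended to ensembles in their Theorem 5.

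How much work does this guarantee require? The simplest proof we know of is the one used by Mansour et al. [2009] and Adlam et al. [2019]. It invokes the Rademacher generalization bound [Koltchinskii and Panchenko, 2000, Bartlett and Mendelson, 2002] and then the contraction lemma. Current treatments of the generalization bound first control the deviation by the expected complexity, and then pass to the empirical one [Mohri et al., 2018, Bandeira et al., 2026]. Written out, this route needs three tail bounds per sample: one for each sign of the deviation and one for the complexity. It also needs a symmetrization by swapping and splitting, a proof of contraction, and a second pass for ensembles.

We instead bound the tail of one statistic, the two-sample deviation minus the two empirical complexities. One application of Jensen's inequality shows that its mean is nonpositive. One elementary identity gives both its bounded differences and the contraction step. For a single generator this leaves two exceptional events instead of six, and mixtures cost only a triangle inequality.

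The shorter proof also settles the constants for ensembles. The published proof of Theorem 5 drops a factor of two. Our argument is sharp enough to recover the second inequality of that theorem unchanged. The first inequality cannot be recovered, as we show by a counterexample.

The ideas we combine have precedents. Bartlett et al. [2002] concentrate a deviation together with a data-dependent penalty. Gretton et al. [2012] apply bounded differences to two samples jointly. The sensitivity bound for the empirical complexity is part of its self-bounding property [Boucheron et al., 2003, Oneto et al., 2013]. The identity comes from the usual proof of contraction [Ledoux and Talagrand, 1991, Meir and Zhang, 2003], and our Jensen step is a compressed form of the classical ghost-sample argument. Zhang et al. [2018] give related bounds for neural distances. Our contribution is the combined proof and the matching lower bound.

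Section 2 gives the definitions and the main theorem. Section 3 states its consequences for DGAN and EDGAN. The proofs are in Appendix A and the counterexample is in Appendix B.

## 2 Discrepancy

### 2.1 Loss class and complexity

Let $\mathcal H$ be a set of hypotheses $h\colon\mathcal X\to\mathcal Y$, and let $\ell\colon\mathcal Y\times\mathcal Y\to[0,M]$ be a loss. They define the class
$$\ell_{\mathcal H}=\{x\mapsto \ell(h(x),h'(x)) : h,h'\in\mathcal H\}.$$
For a signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|=\sup_{f\in\ell_{\mathcal H}}|\mu f|$. This is a seminorm, and the discrepancy is $\operatorname{disc}(P,Q)=\|P-Q\|$. We call the loss *$q$-Lipschitz* if $\mathcal Y\subseteq\mathbb R$ and $\ell(y,y')=\varphi(y-y')$ for a $q$-Lipschitz function $\varphi$.

We keep the normalization of Adlam et al. [2019] for the empirical Rademacher complexity of a class $\mathcal G$ on $S=(x_1,\dots,x_N)$:
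$$\widehat{\mathfrak R}_S(\mathcal G)=\frac2N\,\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{i=1}^N\sigma_i g(x_i),$$
where the $\sigma_i$ are independent uniform signs. As usual, suprema are assumed measurable. Throughout, $0<\delta<1$.

### 2.2 Estimation

Let $P_r$ be the real distribution and $P_1,\dots,P_p$ the distributions of $p$ generators. Draw independent i.i.d. samples $S_r$ of size $m$ from $P_r$ and $S_k$ of size $n$ from each $P_k$. Denote their empirical distributions by $\widehat P_r$ and $\widehat P_k$. For $\alpha$ in the probability simplex $\Delta\subset\mathbb R^p$, put $P_\alpha=\sum_k\alpha_kP_k$, $\widehat P_\alpha=\sum_k\alpha_k\widehat P_k$, and
$$D(\alpha)=\operatorname{disc}(P_\alpha,P_r),\qquad \widehat D(\alpha)=\operatorname{disc}(\widehat P_\alpha,\widehat P_r).$$

**Theorem 1.** *With probability at least $1-\delta$, every $\alpha\in\Delta$ satisfies*
$$|D(\alpha)-\widehat D(\alpha)|\le \widehat{\mathfrak R}_{S_r}(\ell_{\mathcal H})+\sum_{k=1}^p\alpha_k\widehat{\mathfrak R}_{S_k}(\ell_{\mathcal H})+M\sqrt{2\Big(\frac1m+\frac1n\Big)\log\frac{2p}\delta}.\tag{1}$$
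*If the loss is $q$-Lipschitz, then $\widehat{\mathfrak R}_S(\ell_{\mathcal H})\le 2q\,\widehat{\mathfrak R}_S(\mathcal H)$ for every sample $S$.*

Because (1) is uniform in $\alpha$, it also applies to weights chosen after seeing the data.

## 3 Guarantees for the algorithms

### 3.1 DGAN

Take $p=1$, and write $P_\theta$ and $S_\theta$ for the generator's distribution and sample. Theorem 1 then gives both parts of Theorem 3 of Adlam et al. [2019].

**Corollary 2.** *With probability at least $1-\delta$,*
$$\big|\operatorname{disc}(P_r,P_\theta)-\operatorname{disc}(\widehat P_r,\widehat P_\theta)\big|\le\widehat{\mathfrak R}_{S_r}(\ell_{\mathcal H})+\widehat{\mathfrak R}_{S_\theta}(\ell_{\mathcal H})+2M\bigg(\sqrt{\frac{\log(4/\delta)}{2m}}+\sqrt{\frac{\log(4/\delta)}{2n}}\bigg).$$
*For a $q$-Lipschitz loss, the two complexity terms may be replaced by $2q\big(\widehat{\mathfrak R}_{S_r}(\mathcal H)+\widehat{\mathfrak R}_{S_\theta}(\mathcal H)\big)$.*

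The original statement has $3M$ and $4q$ in place of $2M$ and $2q$.

### 3.2 EDGAN

Now let $m=n$. EDGAN returns a minimizer $\widehat\alpha$ of $\widehat D$ over $\Delta$, to be compared with a minimizer $\alpha^*$ of $D$. Write $\widehat{\mathfrak R}(\mathcal G)$ for the largest of the complexities of $\mathcal G$ on $S_r,S_1,\dots,S_p$.

**Corollary 3.** *With probability at least $1-\delta$,*
$$|D(\widehat\alpha)-D(\alpha^*)|\le 4\,\widehat{\mathfrak R}(\ell_{\mathcal H})+4M\sqrt{\frac{\log(2p/\delta)}n}.\tag{2}$$
*On the same event, if the loss is $q$-Lipschitz,*
$$|D(\widehat\alpha)-D(\alpha^*)|\le 2\bigg(4q\,\widehat{\mathfrak R}(\mathcal H)+3M\sqrt{\frac{\log[4(p+1)/\delta]}{2n}}\bigg).\tag{3}$$

Inequality (3) is the second part of Theorem 5 of Adlam et al. [2019]. The first part claims the bound
$$2\bigg(\widehat{\mathfrak R}(\ell_{\mathcal H})+3M\sqrt{\frac{\log[4(p+1)/\delta]}{2n}}\bigg).\tag{4}$$
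Its proof bounds $|D-\widehat D|$ by two terms, one for the generators and one for the real data. Each is at most the parenthesis in (4), but only one is carried forward. With both retained, that argument gives twice (4), which does not imply (3) either.

Bound (2) has a smaller confidence term than (4), but twice the complexity term. The next result shows that this is unavoidable.

**Theorem 4.** *Let $L\ge7$ and $n\ge2$ be integers, and set $p=Ln^{L+1}$ and $M=(L+4)(L+5)$. There are distributions $P_r,P_1,\dots,P_p$ on a finite set, and a set $\mathcal H$ of hypotheses with values in $[0,\sqrt M]$, with the following property. Under the squared loss, for every draw of the samples and every minimizer $\widehat\alpha$,*
$$\widehat{\mathfrak R}(\ell_{\mathcal H})\le1+\frac M{\sqrt n}\qquad\text{and}\qquad D(\widehat\alpha)-D(\alpha^*)\ge4-\frac1L-\frac3n.$$

Fix $L$ and $\delta$ and let $n\to\infty$. Since $\log p=O(\log n)$, the quantity (4) is at most $2+o(1)$. The claimed bound therefore fails with probability one for large $n$. Taking $L$ large rules out every coefficient below 4 in the same way.

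## 4 Conclusion

The finite-sample guarantees for DGAN and EDGAN follow from one tail bound, applied to the deviation and its empirical penalty together. This proves three of the four inequalities in Theorems 3 and 5 of Adlam et al. [2019] with the stated constants or better. It replaces the fourth, which is false, by a bound with the optimal complexity coefficient. Appendix C adds a brief treatment of continuity, the other property of discrepancy used in training.

## A Proofs

We use the inequality of McDiarmid [1989]: if $W$ is a function of finitely many independent variables, and changing the $i$th variable changes $W$ by at most $c_i$, then
$$\mathbb P(W>\mathbb EW+t)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big)\qquad(t>0).$$

We also use an identity. For bounded real functions $u,v$ on a nonempty set, and a uniform sign $\sigma$,
$$\mathbb E_\sigma\sup_\tau\,[u(\tau)+\sigma v(\tau)]=\tfrac12\sup_{\tau,\tau'}\,\big[u(\tau)+u(\tau')+|v(\tau)-v(\tau')|\big].\tag{5}$$
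Indeed, averaging over the two signs gives the right side without the absolute value, and $\tau,\tau'$ may be exchanged.

**Theorem 1.** *With probability at least $1-\delta$, inequality (1) holds for all $\alpha\in\Delta$. For a $q$-Lipschitz loss, $\widehat{\mathfrak R}_S(\ell_{\mathcal H})\le2q\,\widehat{\mathfrak R}_S(\mathcal H)$.*

*Proof.* For an i.i.d. sample $S=(x_1,\dots,x_N)$ from $P$ and a sign $s=\pm1$, define
$$Z^s(S)=\sup_{f\in\ell_{\mathcal H}}s(\widehat P-P)f-\widehat{\mathfrak R}_S(\ell_{\mathcal H}).$$

*The mean of $Z^s$ is nonpositive.* Draw independent uniform signs $\sigma_i$. Let $y_i=x_i$ if $\sigma_i=s$, and let $y_i$ be a fresh draw from $P$ otherwise. Then $(y_i)$ is an i.i.d. sample from $P$, independent of $\sigma$, and $\mathbb E[2\sigma_if(y_i)\mid S]=s(f(x_i)-Pf)$. By Jensen's inequality,
$$\mathbb E\sup_f s(\widehat P-P)f\le\mathbb E\sup_f\frac2N\sum_i\sigma_if(y_i)=\mathbb E\,\widehat{\mathfrak R}_S(\ell_{\mathcal H}).$$

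*Changing $x_i$ changes $Z^s$ by at most $2M/N$.* The first term changes by at most $M/N$. For the second, apply (5) to the sign $\sigma_i$, with $u(f)=\sum_{j\ne i}\sigma_jf(x_j)$ and $v(f)=f(x_i)$. Whatever $x_i$ is, the right side lies between $\sup u$ and $\sup u+M/2$. Averaging over the other signs and multiplying by $2/N$ shows that the second term also changes by at most $M/N$.

*The tail bound.* Let $t$ be the last term of (1). By these two facts and McDiarmid's inequality, for each $k$ and $s$,
$$\mathbb P\big(Z^s(S_k)+Z^{-s}(S_r)>t\big)\le\exp\bigg(-\frac{2t^2}{4M^2(1/m+1/n)}\bigg)=\frac\delta{2p}.$$
Outside these $2p$ events, the measures $\mu_k=(\widehat P_k-P_k)-(\widehat P_r-P_r)$ all satisfy
$$\|\mu_k\|\le\widehat{\mathfrak R}_{S_k}(\ell_{\mathcal H})+\widehat{\mathfrak R}_{S_r}(\ell_{\mathcal H})+t.$$
This gives (1), because $|D(\alpha)-\widehat D(\alpha)|\le\|\sum_k\alpha_k\mu_k\|\le\sum_k\alpha_k\|\mu_k\|$.

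*Lipschitz losses.* We may assume that $\mathcal H$ is bounded on $S$, since otherwise $\widehat{\mathfrak R}_S(\mathcal H)=\infty$. Let $w$ range over the differences $h-h'$. The right side of (5) cannot decrease when $v(w)=\varphi(w(x_i))$ is replaced by $q\,w(x_i)$. Making this replacement for $i=1,\dots,N$ in turn gives
$$\widehat{\mathfrak R}_S(\ell_{\mathcal H})\le\frac{2q}N\,\mathbb E_\sigma\sup_{h,h'}\sum_i\sigma_i\big(h(x_i)-h'(x_i)\big)=2q\,\widehat{\mathfrak R}_S(\mathcal H),$$
where the equality holds because $-\sigma$ has the same law as $\sigma$. ∎

*Proof of Corollary 2.* Set $p=1$ in Theorem 1 and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

Corollary 2 remains true if the two samples depend on each other. In that case, apply McDiarmid's inequality separately to the four variables $Z^{\pm1}(S_r)$ and $Z^{\pm1}(S_\theta)$, each at level $\delta/4$.

*Proof of Corollary 3.* Since $\widehat D(\widehat\alpha)\le\widehat D(\alpha^*)$, we have $0\le D(\widehat\alpha)-D(\alpha^*)\le2\sup_\alpha|D(\alpha)-\widehat D(\alpha)|$. Hence (1) with $m=n$ gives (2). Then (3) follows from the last part of Theorem 1 and $4<6/\sqrt2$. ∎

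## B Lower bound for ensembles

This appendix proves Theorem 4 and is not needed for the upper bounds. The construction uses two families of functions. The family $g_\omega$ forces the empirical minimizer onto a small set of generators determined by the samples. The family $f_B$ makes every such sparse mixture poor under the true distributions.

**Construction.** Write $[p]=\{1,\dots,p\}$. Let $\mathcal X=\{0,\dots,p\}\times[p]$, which may be identified with a subset of the unit ball. Let $P_r$ be uniform on row $0$, and $P_k$ uniform on row $k$.

For $B\subseteq[p]$ with $|B|\le p/n$, and for $k,j\in[p]$, define
$$f_B(0,j)=1_{j\in B},\qquad f_B(k,j)=L+4-\tfrac1L-(L+1)1_{k\notin B}-1_{j\in B}.$$

Next let $\omega=(\omega_0,\dots,\omega_p)$ be any list of subsets of $[p]$, each of size at most $n$. View it as a directed graph with an edge $k\to j$ when $j\in\omega_k$. Let $T(\omega)$ be the set of endpoints of walks from $0$ of length $1,\dots,L$. Thus $|T(\omega)|\le Ln^L=p/n$. Define
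$$g_\omega(0,j)=1_{j\notin\omega_0},\qquad g_\omega(k,j)=L+1+1_{j\in\omega_k}+\tfrac1p1_{k\notin T(\omega)}.$$

Let $\mathcal F$ consist of all the $f_B$ and $g_\omega$. These take values in $[0,b]$, where $b=L+4$. Set
$$\mathcal H=\{0\}\cup\big\{\sqrt{b^2+f}:f\in\mathcal F\big\}.$$
These hypotheses take values in $[0,\sqrt M]$, as $M=b^2+b$. Under the squared loss, $\ell_{\mathcal H}$ contains all the functions $b^2+f$. Its other members take values in $[0,\frac14]$, because
$$\big(\sqrt{b^2+f}-\sqrt{b^2+f'}\big)^2\le\frac{(f-f')^2}{4b^2}\le\frac14.$$

**Complexity.** On any one row, each member of $\ell_{\mathcal H}$ is a constant in $[0,M]$ plus a function with values in $[0,1]$. Its Rademacher sum is therefore at most $M(\sum_i\sigma_i)_++\#\{i:\sigma_i=1\}$. This has mean at most $M\sqrt n/2+n/2$, so $\widehat{\mathfrak R}(\ell_{\mathcal H})\le1+M/\sqrt n$.

**The two objectives.** For $f\in\mathcal F$, put
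$$G_\alpha(f)=(P_\alpha-P_r)f-L,\qquad\widehat G_\alpha(f)=(\widehat P_\alpha-\widehat P_r)f-L.$$
Every $f\in\mathcal F$ is at most $1$ on row $0$ and at least $1$ elsewhere. So the differences of expectations above are nonnegative, and for $g_\omega$ they are at least $L>\frac14$. It follows that
$$D(\alpha)=L+\max_{\mathcal F}G_\alpha,\qquad\widehat D(\alpha)=L+\max_{\mathcal F}\widehat G_\alpha.$$

Fix the samples. Let $\nu$ and $K(k,\cdot)$ be the empirical distributions of the column indices in $S_r$ and $S_k$. Then $K$ is a stochastic matrix on $[p]$. Regarding $\alpha$ as a measure on $[p]$, we obtain from the definitions
$$
\begin{aligned}
G_\alpha(f_B)&=4-\tfrac1L-(L+1)\alpha(B^c)-2|B|/p,\\
G_\alpha(g_\omega)&\le(2n+1)/p\le1/n,\\
\widehat G_\alpha(f_B)&=2-\tfrac1L-(L+1)\alpha(B^c)+(\alpha K)(B^c)+\nu(B^c),\\
\widehat G_\alpha(g_\omega)&=\nu(\omega_0)+\textstyle\sum_k\alpha_kK(k,\omega_k)+\alpha(T(\omega)^c)/p.
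\end{aligned}
$$

**The empirical minimizers.** Let $\widehat\omega$ list the supports of $\nu,K(1,\cdot),\dots,K(p,\cdot)$, and let $T=T(\widehat\omega)$. Consider the mixture
$$a=\frac1L\sum_{i=0}^{L-1}\nu K^i.$$
Its support is $T$, and its positive entries are at least $1/(Ln^L)=n/p$. We claim that $\widehat G_a\le2$ on $\mathcal F$.

For $f_B$, this follows from $\nu(B^c)\le L\,a(B^c)$ and $(aK)(B^c)\le a(B^c)+1/L$.

For $g_\omega$, suppose first that $\omega_k\supseteq\widehat\omega_k$ for all $k\in T\cup\{0\}$. Then $T(\omega)\supseteq T$, so the last term of $\widehat G_a(g_\omega)$ vanishes, and the first two terms sum to at most $2$. Otherwise some $\omega_k$ with $k\in T\cup\{0\}$ misses a sampled column. The first two terms then sum to at most $2-1/p$, and the last is at most $1/p$. This proves the claim.

Thus $\widehat D(a)\le L+2$. On the other hand, every $\alpha$ satisfies
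$$\widehat D(\alpha)\ge L+\widehat G_\alpha(g_{\widehat\omega})=L+2+\alpha(T^c)/p.$$
Hence every minimizer $\widehat\alpha$ is supported on $T$.

**The excess discrepancy.** Choosing $B=T$ now gives
$$D(\widehat\alpha)\ge L+4-\frac1L-\frac2n.$$
For uniform $\alpha$, every admissible $B$ has $\alpha(B^c)\ge1-1/n\ge\frac12$. Since $L\ge7$, this makes $G_\alpha(f_B)\le0$. Therefore $D(\alpha^*)\le L+1/n$, and subtracting proves Theorem 4. ∎

## C Continuity

Let $P_\theta$ be the law of $g_\theta(z)$, where $g_\theta$ is now a generator and $z$ is random noise. Theorem 2 of Adlam et al. [2019] concerns continuity in $\theta$. Its proof uses bounded convergence, as in Arjovsky et al. [2017], with separate computations for two kinds of loss. A common modulus of continuity replaces both computations.

**Proposition 5.** *Suppose that the hypotheses share a Lipschitz constant, that $\ell$ is bounded and uniformly continuous, and that $\theta\mapsto g_\theta(z)$ is continuous for each $z$. Then $\theta\mapsto\operatorname{disc}(P_r,P_\theta)$ is continuous.*

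*Proof.* Let $\rho(t)=\sup\{|f(x)-f(x')|:f\in\ell_{\mathcal H},\ \|x-x'\|_2\le t\}$. This function is nondecreasing and bounded, and it tends to $0$ as $t\to0$. By bounded convergence, as $\theta'\to\theta$,
$$|\operatorname{disc}(P_r,P_{\theta'})-\operatorname{disc}(P_r,P_\theta)|\le\|P_{\theta'}-P_\theta\|\le\mathbb E_z\,\rho\big(\|g_{\theta'}(z)-g_\theta(z)\|_2\big)\to0.\qquad∎$$

This covers every bounded loss that is a Lipschitz function of $|y-y'|$, and every continuous loss on a compact $\mathcal Y$. The original theorem also allows bounded continuous symmetric losses that obey the triangle inequality. That case does need a condition such as compactness of $\mathcal Y$.

To see this, take $\mathcal X=[-1,1]$, $\mathcal H=\{0\}\cup\{x\mapsto x+c:c\in\mathbb R\}$ and $\ell(y,y')=|\sin(y^2)-\sin(y'^2)|$. Let $P_r$ and $P_\theta$ be point masses at $0$ and $\theta$. The discrepancy vanishes at $\theta=0$. For $\theta\ne0$, the choices $c=\sqrt{\pi j}$ with $j\in\mathbb N$ bound it below by $\sup_j|\sin(2\theta\sqrt{\pi j}+\theta^2)|$. This supremum equals $1$, because the argument of the sine diverges in steps that tend to zero.
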